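# Convergence analysis of sample average approximation for multistage stochastic nonlinear complementarity problems: from strong monotonicity to coercivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sample average approximation (SAA) by conditional sampling for stochastic nonlinear complementarity problems and variational inequalities with any finite number $T$ of stages and arbitrary coupling between stages. The mapping is assumed to be continuous in the decisions and to satisfy stagewise coercivity inequalities whose remainders have logarithmic moments. We prove that the first-stage SAA solutions approach the true solution set almost surely, at any relative growth of the sample sizes, in each of three cases: the conditional distributions are atomless; the mapping is monotone; or nodes with equal histories are merged and the moment condition is slightly strengthened. The first and third cases need no monotonicity. The result contains the three-stage strongly monotone theorem of Jiang, Sun and Zhou, under the integrability conditions used in its proof. In the first two cases, if the remainders have exponential moments, the probability of a given error decays exponentially in the first sample size once the other sizes exceed a fixed threshold. An $L\log^{T-2}L$ moment suffices for convergence in all three cases, and an example shows that it cannot be weakened.

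**Keywords** Multistage · Stochastic complementarity problems · Sample average approximation · Conditional sampling · Nonmonotone mappings

**Mathematics Subject Classification** 90C15 · 90C33 · 60F15

## 1 Introduction

Many equilibria are formed by decisions taken while information is still arriving. Multistage stochastic nonlinear complementarity problems (SNCPs) describe such equilibria, and also the first-order conditions of multistage stochastic programs. Their conditional expectations can rarely be evaluated, so one replaces the data process by a sampled scenario tree. The basic question is whether the solutions of this sample average approximation (SAA) converge to solutions of the original problem.

The two-stage theory is well developed. In [4], Chen, Shapiro and Sun proved consistency and exponential convergence for two-stage stochastic generalized equations, without relatively complete recourse. In [13], Ralph and Xu treated stationary points of two-stage programs. Laws of large numbers for set-valued mappings, which allow nonunique recourse, were developed in [1, 17] and recently in [11]. For more stages, Shapiro studied in [16] the consistency of optimal values under conditional sampling, and Şen, Hu and Kuhn studied in [15] the optimization of nested conditional expectations. Multistage stochastic variational inequalities were introduced by Rockafellar and Wets in [14].

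The closest work is that of Jiang, Sun and Zhou [9]. Their Theorem 4 gives almost sure convergence of the first-stage SAA solution for three-stage SNCPs in which only adjacent stages interact. It assumes strong monotonicity, continuous differentiability, Lipschitz continuity, and fixed compact sets containing all first- and second-stage SAA solutions. They indicate that further stages can be handled similarly, and explain in their Remark 3 why the method does not reach general coupling. In [8], Jiang and Sun obtained the monotonicity properties under weaker conditions and derived a polynomial rate of convergence. We know of no corresponding convergence theorem for nonmonotone problems with more than two stages.

This paper makes the following contributions.

- We prove almost sure convergence for any number of stages and general coupling, assuming continuity and a stagewise coercivity condition with logarithmic moments (Theorem 1). Neither smoothness nor uniqueness at any stage is needed. Monotonicity is unnecessary if the conditional distributions are atomless. It is also unnecessary for arbitrary distributions if nodes with equal histories are merged, under a slightly stronger moment condition. For the unmerged tree, plain monotonicity suffices. The theorem of [9] follows (Corollary 1).
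- In the atomless and monotone cases, exponential or polynomial moments give exponential or polynomial decay of the error probability in the first sample size. The remaining sample sizes need not grow with the confidence level (Theorem 2).
- We show that the logarithmic moment cannot be weakened, and that neither the merging of nodes nor the coercivity condition can simply be omitted (Examples 1–3).

The proof in [9] passes Lipschitz solution maps backwards through the stages. We pass back the *set* of conditional means of the mapping that solutions of the remaining stages can produce. Backward induction on such sets, convexified by atomless transitions or by added randomization, is an idea from dynamic games [6, 7]. We combine it with the support function method of [1, 17] and a maximal inequality on the sample tree.

Section 2 presents the model and its a priori estimates. Section 3 contains the convergence analysis, Section 4 the examples, and Section 5 some concluding remarks.

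## 2 Models and properties of multistage SNCPs

### 2.1 Models of multistage SNCPs

Let $T\ge2$ and let $\xi=(\xi_1,\dots,\xi_T)$ be a process of finite-dimensional random vectors, with $\xi_1$ deterministic. For any vector split into stages, the subscripts $[t]$ and $>t$ select the blocks $1,\dots,t$ and $t+1,\dots,T$. A value $h$ of $\xi_{[t]}$ is a *history*. Fix Borel kernels $\pi_h$ giving the law of $\xi_{t+1}$ conditional on $\xi_{[t]}=h$. They define $\mathbb E_t=\mathbb E[\,\cdot\mid\xi_{[t]}]$, and $\mathbb E_1=\mathbb E$.

Let $X_t\subseteq\mathbb R^{n_t}$ be nonempty, closed and convex, and let $X=X_1\times\dots\times X_T$. The mapping $\Phi(x,\xi)=(\Phi_1,\dots,\Phi_T)(x,\xi)$, with $\Phi_t\in\mathbb R^{n_t}$, is Borel and is continuous in $x\in X$. A *policy* is a tuple of Borel functions $x_t(\xi_{[t]})\in X_t$. We seek a policy with

$$0\in\mathbb E_t[\Phi_t(x(\xi),\xi)]+\mathcal N_{X_t}(x_t(\xi_{[t]}))\quad\text{a.s.},\qquad t=1,\dots,T, \tag{1}$$

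where $\mathcal N$ is the normal cone. The condition of stage $t$ includes the requirement $\mathbb E_t\|\Phi_t(x(\xi),\xi)\|<\infty$ a.s. When $X_t=\mathbb R^{n_t}_+$, this is the general multistage SNCP [9, (1)]. We denote by $S$ the set of first-stage components of solutions.

We call $\Phi$ *monotone* (*strictly monotone*) if $\Phi(\cdot,\xi)$ has that property on $X$ for a.e. $\xi$.

### 2.2 Coercivity of multistage SNCPs

Put $\psi_j(y)=y\log^j(e+y)$. For $1\le t<T$, let $\mathcal B_t$ consist of the functions $\beta=\sum_{s>t}\beta_s(\xi_{[s]})$, with $\beta_s\ge0$ Borel, such that

$$\mathbb E_t\,\psi_{s-t-1}(\beta_s)<\infty\quad\text{a.s.},\qquad s=t+1,\dots,T. \tag{2}$$

Set $\mathcal B_0=\mathcal B_1$. In one case below we strengthen (2) to

$$\mathbb E_t\,\psi_{s-2}(\beta_s)<\infty\quad\text{a.s.},\qquad s=t+1,\dots,T. \tag{2$'$}$$

Every $\beta\ge0$ with $\mathbb E\psi_{T-2}(\beta)<\infty$ meets both requirements.

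**Assumption $(R_t)$**, $0\le t<T$. *For every $a\in X_{[t]}$ there are a neighborhood $U$ of $a$, a policy $z$, Borel functions $c(\xi_{[t+1]})\in[0,\infty)$ and $\delta(\xi)\in(0,1]$, and $\beta\in\mathcal B_t$ such that, for a.e. $\xi$,*

$$\|\Phi_{[t]}(x,\xi)\|+\delta\|x_{t+1}\|\le\beta+c\,\langle\Phi_{>t}(x,\xi),\,x_{>t}-z_{>t}(\xi)\rangle \tag{3}$$

*for all $x\in X$ with $x_{[t]}\in U$. For $t=0$, the objects $a$, $U$ and $\Phi_{[0]}$ are absent.*

This is a condition on the data, not on the SAA solutions. Several familiar hypotheses imply it.

**Proposition 1** *Let $b$ stand for a nonnegative function with $\mathbb E\psi_{T-2}(b)<\infty$, which may depend on $t,a$ in (c) and on $r$ in (d). Each of the following conditions, imposed for a.e. $\xi$, implies $(R_0),\dots,(R_{T-1})$ with (2′).*

*(a) $X$ is bounded and $\|\Phi(x,\xi)\|\le b(\xi)$ on $X$.*

*(b) $0\in X$, and on $X$*

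$$\langle\Phi(x,\xi),x\rangle\ge\eta\|x\|^\kappa-b(\xi),\qquad \|\Phi(x,\xi)\|\le L\|x\|^{\kappa'}+b(\xi),$$

*for constants $\eta,L>0$, $\kappa>1$ and $0\le\kappa'<\kappa$.*

*(c) $X$ is the nonnegative orthant, and $\Phi(\cdot,\xi)$ is continuous and monotone on the whole space. For every $0\le t<T$ and $a\in X_{[t]}$ there are a policy $z$ and a closed ball $V$ centered at $a$ such that, for $u'\in V$,*

$$\Phi_{>t}(u',z_{>t},\xi)>0\ \text{ componentwise},\qquad(1+\|z_{>t}\|)\,\|\Phi(u',z_{>t},\xi)\|\le b.$$

*(d) $\Phi(\cdot,\xi)$ is continuous and strongly monotone on the whole space with Borel modulus $\eta(\xi)>0$. For every $r$, the function $b_r=\sup_{\|x\|\le r}\|\Phi(x,\xi)\|$ satisfies $b_r+b_r^2/\eta\le b$.*

*Proof* For (a), take $c=0$ and $\delta=1$.

For (b), take $z=0$ and $c=\delta=1$. If $\|x_{[t]}\|\le r$, then

$$\|\Phi_{[t]}\|+\|x_{t+1}\|-\langle\Phi_{>t},x_{>t}\rangle\le(1+r)(L\|x\|^{\kappa'}+b)+\|x\|+b-\eta\|x\|^\kappa\le C(1+b).$$

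For (c), let $2\rho$ be the radius of $V$ and put $\eta=0$. For (d), take $\rho=1$ and a constant policy $z$. Let $x=(u,y)\in X$ with $\|u-a\|<\rho$. Choose a unit vector $\nu$ with $\langle\Phi_{[t]}(x),\nu\rangle=\|\Phi_{[t]}(x)\|$, and put $x'=(u+\rho\nu,z_{>t})$. For $t=0$, put $x'=z$ and $\rho=1$. Monotonicity gives

$$\langle\Phi_{>t}(x),y-z_{>t}\rangle-\rho\|\Phi_{[t]}(x)\|\ge-\rho\|\Phi(x')\|+\langle\Phi_{>t}(x'),y-z_{>t}\rangle+\eta\|y-z_{>t}\|^2 .$$

In case (c), the right side is at least $\delta_0\|y\|-(1+\rho)b$, where $\delta_0(\xi)>0$ is the minimum over $V$ of the components of $\Phi_{>t}(\cdot,z_{>t},\xi)$. In case (d), for a suitable $r$ it is at least

$$\min\{\eta,1\}\|y\|-b_r-b_r^2/(2\eta)-\tfrac12-\|z\|.$$

Dividing by $\rho$, and decreasing $\delta$ if necessary, gives (3). □

Policies are not assumed to be integrable. We therefore need the following version of a known cancellation property of nonanticipativity multipliers; see [12].

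**Lemma 1** *Let $\mathbb E_s|g_s|<\infty$ and $\mathbb E_sg_s=0$ a.s. for $s=k,\dots,T$. Suppose $0\le Y\le\beta+\sum_{s\ge k}g_s$, where $\beta\ge0$ and $\mathbb E_k\beta<\infty$ a.s., all variables being functions of $\xi$. Then $\mathbb E_kY\le\mathbb E_k\beta$.*

*Proof* We show by downward induction on $j\ge k$ that

$$\mathbb E_jY\le\mathbb E_j\beta+\sum_{k\le s<j}\mathbb E_jg_s.$$

This holds for $j=T$ because $g_T=0$. In the inequality for $j+1$, every term on the right is conditionally integrable given $\xi_{[j]}$. Apply $\mathbb E_j$ and use $\mathbb E_jg_j=0$. □

Following [14], we call $w_s(\xi)$ a *multiplier at stage $s$* for a policy $x$ if, almost surely,

$$\mathbb E_s\|w_s\|<\infty,\qquad\mathbb E_sw_s=0,\qquad w_s\in\Phi_s(x(\xi),\xi)+\mathcal N_{X_s}(x_s).$$

If $x$ satisfies the condition of stage $s$ in (1), then $w_s=\Phi_s-\mathbb E_s\Phi_s$ is a multiplier.

**Lemma 2** *Under $(R_t)$, for each $r\in\mathbb N$ there are $\beta^{t,r}\in\mathcal B_t$ and $\delta^{t,r}(\xi)\in(0,1]$ such that every policy with multipliers at stages $t+1,\dots,T$ satisfies*

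$$\mathbb E_{t+1}\|\Phi_{[t]}(x(\xi),\xi)\|+(\mathbb E_{t+1}\delta^{t,r})\|x_{t+1}\|\le\mathbb E_{t+1}\beta^{t,r}\quad\text{on }\{\|x_{[t]}\|\le r\}. \tag{4}$$

*Under $(R_1),\dots,(R_{T-1})$, a policy with multipliers at all stages solves (1).*

*Proof* The normal cone inclusion gives $\langle\Phi_s,x_s-z_s\rangle\le\langle w_s,x_s-z_s\rangle$. On the event $\{x_{[t]}\in U\}$, apply Lemma 1 to (3) with $k=t+1$ and $g_s=c\langle w_s,x_s-z_s\rangle$. Now cover $\{u\in X_{[t]}:\|u\|\le r\}$ by finitely many neighborhoods $U$. The sum of their functions $\beta$ and the minimum of their functions $\delta$ give (4).

For the last assertion, (4) implies $\mathbb E_t\|\Phi_t\|<\infty$ for $t<T$, and this is trivial for $t=T$. Since $\mathcal N_{X_t}(x_t)$ is closed, convex and determined by $\xi_{[t]}$, it contains $\mathbb E_t(w_t-\Phi_t)=-\mathbb E_t\Phi_t$. □

For $t=0$ we write $\beta^0,\delta^0$. The proof of (4) takes place under the conditional law given $\xi_{[t+1]}$. Hence the exceptional null set of histories does not depend on the policy.

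### 2.3 Monotone multistage SNCPs

Let $\omega_2,\dots,\omega_T$ be independent uniform variables on $[0,1]$, independent of $\xi$. The *randomized problem* is (1) for the process $(\xi_t,\omega_t)$ and the same mapping $\Phi(x,\xi)$. Its kernels are atomless, and it inherits $(R_t)$ with the same data.

**Proposition 2** *Let $\Phi$ be monotone and let $(R_1),\dots,(R_{T-1})$ hold.*

*(a) The randomized problem has the same first-stage solution set $S$.*

*(b) If $\Phi$ is strictly monotone, each of the two problems has at most one solution, up to null sets.*

*(c) If $S$ is nonempty and lies in the interior of $B_\rho=\{u:\|u\|\le\rho\}$, then replacing $X_1$ by $X_1\cap B_\rho$ does not change $S$.*

*Proof* (a) Every solution of (1) solves the randomized problem. Conversely, let $x$ solve the randomized problem. Write $\tilde{\mathbb E}_t$ for its conditional expectations, and put $w_t=\Phi_t-\tilde{\mathbb E}_t\Phi_t$, so that $w_T=0$.

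The functions $\beta^{t,r}$ and $\delta^{t,r}$ do not depend on $\omega$. Forward induction in (4) therefore gives finite bounds for $\|x_{[t]}\|$, and for $\tilde{\mathbb E}_t\|\Phi_t\|$ when $t<T$, that depend only on $\xi_{[t]}$. In particular, for a.e. $\xi$, both $x$ and $w$ are essentially bounded in $\omega$.

Let a bar denote integration over $\omega$. Then $\bar x$ is a policy with $\bar x_1=x_1$. By the same bounds, both $\bar w_t$ and

$$g_t=\overline{\langle w_t,x_t\rangle}-\langle\bar w_t,\bar x_t\rangle$$

are conditionally integrable given $\xi_{[t]}$, with conditional mean zero.

Monotonicity and the normal cone inclusions give $\langle\Phi(y,\xi)-w,y-x\rangle\ge0$ for all $y\in X$. Integrating over $\omega$, we obtain

$$\langle\Phi(y,\xi)-\bar w,\,y-\bar x\rangle+\sum_tg_t\ge0\qquad(y\in X). \tag{5}$$

The choice $y=\bar x$ shows $\sum_tg_t\ge0$. Lemma 1 with $\beta=0$ then gives $\sum_tg_t=0$ a.s. Letting $y$ approach $\bar x$ along segments in (5) yields $\bar w\in\Phi(\bar x,\xi)+\mathcal N_X(\bar x)$. By Lemma 2, $\bar x$ solves (1).

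(b) Two solutions with multipliers $w,w'$ satisfy

$$0\le\langle\Phi(x')-\Phi(x),x'-x\rangle\le\sum_t\langle w'_t-w_t,x_t'-x_t\rangle.$$

By Lemma 1, the middle term vanishes a.s.

(c) Every solution $x$ of (1) solves the truncated problem. Let $x'$ solve the truncated problem. Since $X_1$ meets the interior of $B_\rho$, we have $w'_1\in\Phi_1(x')+\lambda x_1'+\mathcal N_{X_1}(x_1')$ for a constant $\lambda\ge0$ that vanishes unless $\|x_1'\|=\rho$. Thus

$$0\le\lambda\rho(\rho-\|x_1\|)\le\sum_t\langle w'_t-w_t,x'_t-x_t\rangle.$$

Lemma 1 gives $\lambda=0$, so $x'$ solves (1). □

## 3 Conditional sampling for multistage SNCPs

Consider an infinite tree whose nodes of stage $t$ are the words $v\in\mathbb N^{t-1}$. The root has history $\xi_1$. Given all draws up to stage $t$, the children of the stage-$t$ nodes receive independent draws, those of $v$ from $\pi_{h_v}$. Here $h_v$ is the history along the path to $v$. The underlying probability space is assumed complete.

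For $N=(N_1,\dots,N_{T-1})$, the tree $\mathcal T_N$ retains the first $N_t$ children of each retained node of stage $t$. Its leaves have equal weights. Throughout, $N\to\infty$ means $\min_tN_t\to\infty$. For sets $C_N$, $\operatorname{Limsup}C_N$ is the set of limits of points of $C_{N^k}$ along sequences $N^k\to\infty$.

There are two natural SAA problems.

- The *tree problem*, used in [9], assigns a decision $x^v\in X_t$ to each stage-$t$ node and requires
$$0\in A^N_v[\Phi_t(x,\xi)]+\mathcal N_{X_t}(x^v).$$
Here $A_v^N$ averages over the leaves below $v$, and $(x,\xi)$ is read along the path to each leaf.
- The *merged problem* is (1) under the empirical law of the paths of $\mathcal T_N$. Nodes with equal histories then share one decision.

We consider three cases.

- **(C1)** The kernels $\pi_h$ are atomless for a.e. history. The two SAA problems then coincide a.s.
- **(C2)** $\Phi$ is monotone and the tree problem is used.
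- **(C3)** The merged problem is used, and $\mathcal B_t$ is defined by (2′).

Let $\hat S_N$ be the set of first-stage SAA solutions, and put $\mathbb D(C,S)=\sup_{u\in C}\operatorname{dist}(u,S)$. Each SAA problem is a problem of type (1) on a finite probability space. Almost surely, (4) holds for it with the same functions $\beta^{t,r},\delta^{t,r}$ and with empirical conditional expectations.

We begin with laws of large numbers on the tree. A *stage-$s$ family* $Y$ assigns to each $N$ and each stage-$s$ node $v$ a variable $Y_v^N\in[-\infty,\infty)$. For each $N$, this variable is a fixed universally measurable function of $h_v$ and the draws below $v$. Functions of $\xi_{[s]}$ are examples. Put

$$Y^*=\sup_N(Y^N)^+,\qquad Y^\infty=\limsup_{N\to\infty}Y^N.$$

For $v$ of stage $t\le s$, let $A_v^NY$ be the average of $Y^N$ over the stage-$s$ descendants of $v$ selected by $N_t,\dots,N_{s-1}$. This defines a stage-$t$ family.

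**Lemma 3** *Let $Y$ be a stage-$s$ family and let $v$ be a node of stage $t<s$.*

*(a) For each integer $j\ge0$ there is a constant $C=C(j,s-t)$ such that*

$$\mathbb E_t\psi_j\big(\sup_N(A_v^NY)^+\big)\le C\big(1+\mathbb E_t\psi_{j+s-t}(Y^*)\big).$$

*(b) Conditionally on any history $h_v$ at which $\mathbb E_t\psi_{s-t-1}(Y^*)<\infty$, we have $\limsup_NA_v^NY\le\mathbb E_tY^\infty$ a.s.*

*Proof* First let $s=t+1$. Given $h_v$, the children of $v$ with their subtrees are i.i.d. Let $M=\sup_mm^{-1}\sum_{i\le m}Y^*_{vi}$. The weak maximal inequality for i.i.d. averages, applied to $Y^*\mathbf 1\{Y^*>\lambda/2\}$, gives

$$\mathbb P(M>\lambda\mid h_v)\le\frac2\lambda\,\mathbb E_t\big[Y^*\mathbf 1\{Y^*>\lambda/2\}\big].$$

Multiply by $\psi_j'(\lambda)\le C\log^j(e+\lambda)$ and integrate over $\lambda\ge1$. This proves (a) for $s=t+1$, and iteration proves it in general.

For (b) with $s=t+1$, the variables

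$$Z_m=\max\Big\{-m,\ \sup_{\min N\ge m}Y^N\Big\} \tag{6}$$

are conditionally integrable and decrease to $Y^\infty$. The strong law gives $\limsup_NA_v^NY\le\mathbb E_tZ_m$ for every $m$, and monotone convergence gives (b).

For $s>t+1$, apply this to the stage-$(t+1)$ family of averages of $Y$. Its envelope is conditionally integrable by (a). Its upper limit is at most $\mathbb E_{t+1}Y^\infty$ by induction. □

For $v\in\mathcal T_N$, let $\bar A_v^NY$ be the average of $Y^N$ over all stage-$s$ nodes of $\mathcal T_N$ whose histories begin with $h_v$. On functions of $\xi$, this is the conditional expectation of the merged problem.

**Lemma 4** *Let $Y$ be a stage-$s$ family and $t<s$. Suppose that $\mathbb E_t\psi_{s-2}(Y^*)<\infty$ a.s., or that (C1) holds and $\mathbb E_t\psi_{s-t-1}(Y^*)<\infty$ a.s. Then, almost surely, every stage-$t$ node $v$ satisfies*

$$\limsup_N\bar A_v^NY\le(\mathbb E_tY^\infty)(h_v).$$

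*Proof* Call a draw *diffuse* if its value is not an atom of the kernel from which it was drawn. Almost surely, a node whose last draw is diffuse shares its history with no other node. Under (C1) we therefore have $\bar A_v^N=A_v^N$, and Lemma 3 applies.

In general, let $v_0$ be the last node with a diffuse draw on the path to $v$, including $v$, or the root if there is none. Every node with history $h_v$ lies in the subtree of $v_0$. Given $h_{v_0}$, only countably many stage-$t$ histories $\alpha$ have positive probability, and $h_v$ is one of them. For $\alpha=h_v$,

$$\bar A_v^NY=\frac{A^N_{v_0}(\mathbf 1_\alpha Y)}{A^N_{v_0}\mathbf 1_\alpha},$$

where $\mathbf 1_\alpha$ is the indicator of $\xi_{[t]}=\alpha$ and $0\cdot(-\infty)=0$.

Apply Lemma 3(b) at every node $v_0$ and for every such $\alpha$. Applied to $\pm\mathbf 1_\alpha$, it shows that the denominator tends to $\mathbb P(\alpha\mid h_{v_0})>0$. Applied to $\mathbf 1_\alpha Y$, it bounds the upper limit of the numerator by $\mathbb P(\alpha\mid h_{v_0})(\mathbb E_tY^\infty)(\alpha)$. The logarithmic exponent needed is at most $s-2$. □

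We now define the sets used in the backward induction. For a stage-$t$ history $h$, let $\Gamma_t(h)$ consist of the pairs $(u,p)$, with $u\in X_{[t]}$ and $-p_t\in\mathcal N_{X_t}(u_t)$, for which there is a continuation policy $y=(y_{t+1},\dots,y_T)$ with the following properties under the conditional law given $h$:

- $(u,y)$ satisfies the conditions of stages $t+1,\dots,T$ in (1);
- $\Phi_{[t]}(u,y(\xi),\xi)$ is integrable with mean $p$.

For $t=T$, these properties just say $p=\Phi(u,h)$. The set $S$ is the projection of $\Gamma_1$ on its first component. Let $\hat\Gamma_t^N(h)$ be the corresponding set for the merged problem.

We use two classical results.

- Projections of Borel sets in Polish spaces are analytic, hence universally measurable. An analytic relation has a universally measurable selection on its domain (Jankov–von Neumann); see [10].
- Let $\mu$ be a finite, complete, atomless measure. Let $R$ be a measurable, integrably bounded multifunction with nonempty compact values in a Euclidean space. The integrals of its measurable selections form a compact convex set with support function $d\mapsto\int\max_{q\in R}\langle d,q\rangle\,d\mu$ (Lyapunov–Aumann); see [2].

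**Proposition 3** *Let $(R_1),\dots,(R_{T-1})$ hold, in case (C1) or (C3). For each $t$, the set $\Gamma_t(h)$ is closed for a.e. $h$. Almost surely, every stage-$t$ node $v$ satisfies*

$$\operatorname{Limsup}\hat\Gamma_t^N(h_v)\subseteq\Gamma_t(h_v).$$

*Proof* **Step 1: measurability.** Encode each component $y_s$ of a continuation by a sequence of polynomial maps in $(\xi_{t+1},\dots,\xi_s)$ with rational coefficients. The encoded function is the projection onto $X_s$ of their pointwise limit, or a fixed point of $X_s$ where there is no limit. The codes $e$ form a Polish space, and the encoded continuation $y^e(\xi)$ is jointly Borel in $(e,\xi)$.

Under any probability law, every continuation agrees a.s. with some $y^e$, by the theorems of Lusin and Weierstrass. Integration against Borel kernels preserves Borel measurability, and normal cone mappings have closed graphs. Hence

$$W_t=\{(h,u,p,e):\ y^e\text{ shows that }(u,p)\in\Gamma_t(h)\}$$

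is Borel, and $\Gamma_t$ has an analytic graph. The sample sets also have analytic graphs, being projections of finite-dimensional Borel sets. All suprema below are therefore universally measurable.

**Step 2: boundedness.** Let $t\ge2$. For a.e. $h$, a sequence $(x^k,q^k)\in\Gamma_t(h)$ is bounded whenever $x^k_{[t-1]}$ is bounded. Indeed, (4) at index $t-1$ bounds $x_t^k$. Then (4) at index $t$ bounds $q^k$ if $t<T$, and continuity of $\Phi$ does so if $t=T$.

Almost surely, the same holds at every node for $(x^k,q^k)\in\hat\Gamma_t^{N^k}(h_v)$ with $N^k\to\infty$. This is because, by Lemma 4, the relevant averages of $\beta$ have finite upper limits and those of $\delta$ have positive lower limits.

The proposition holds for $t=T$ by continuity. Assume it for $t+1$. We discard null sets of histories $h$ without further mention.

**Step 3: a criterion for membership in $\Gamma_t(h)$.** Let $a_1,a_2,\dots$ be the atoms of $\pi_h$, with masses $m_j$. List them by decreasing mass and break ties lexicographically, so that the list is Borel in $h$. Let $\mu_h$ be the atomless part of $\pi_h$. For a compact set $B$ and a vector $d$, define

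$$\sigma(B,d;\zeta)=\sup\{\langle d,q_{[t]}\rangle:(x,q)\in\Gamma_{t+1}(h,\zeta),\ x_{[t]}\in B\},$$

with $\sup\emptyset=-\infty$. If $B$ lies in the ball of radius $r$ about the origin, (4) bounds this from above by the $\pi_h$-integrable function $\|d\|\,\mathbb E_{t+1}\beta^{t,r}$. Call $(B,d)$ *rational* if $d$ is rational and $B$ is a closed ball with rational center and radius.

Let $u\in X_{[t]}$ and $-p_t\in\mathcal N_{X_t}(u_t)$. Suppose there are $(x^j,q^j)\in\Gamma_{t+1}(h,a_j)$ with $x^j_{[t]}=u$ such that $p^c=p-\sum_jm_jq^j_{[t]}$ satisfies

$$\langle d,p^c\rangle\le\int\sigma(B,d;\zeta)\,\mu_h(d\zeta)\quad\text{for all rational }(B,d)\text{ with }u\in\operatorname{int}B. \tag{7}$$

The series converges absolutely by (4). We claim that $(u,p)\in\Gamma_t(h)$.

Take nested rational balls $B_i$ shrinking to $u$, each with $u$ in its interior. By Step 2 and the closedness of $\Gamma_{t+1}(h,\zeta)$, we have $\sigma(B_i,d;\zeta)\downarrow\sigma(\{u\},d;\zeta)$. By monotone convergence, the inequality in (7) holds with $B=\{u\}$.

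Taking $d=0$ shows that the compact set

$$R(\zeta)=\{q_{[t]}:(x,q)\in\Gamma_{t+1}(h,\zeta),\ x_{[t]}=u\}$$

is nonempty for $\mu_h$-a.e. $\zeta$. The other rational $d$ and the Lyapunov–Aumann theorem give a Borel function $f$, with $f\in R$ a.e., such that $\int f\,d\mu_h=p^c$.

Select $(x(\zeta),q(\zeta),e(\zeta))$ from the section of $W_{t+1}$ at $(h,\zeta)$, subject to $x_{[t]}(\zeta)=u$ and $q_{[t]}(\zeta)=f(\zeta)$. After a change on a null set, the selection is Borel. At each atom $a_j$, use $(x^j,q^j)$ and a code for its continuation.

Now consider the continuation that chooses $x_{t+1}(\xi_{t+1})$ and then follows $y^{e(\xi_{t+1})}$. It is Borel and, by Fubini's theorem, satisfies the conditions of stages $t+1,\dots,T$. By (4), $\Phi_{[t]}$ is integrable along it, and its mean is $p$. This proves the claim.

**Step 4: closedness.** Let $(u^k,p^k)\in\Gamma_t(h)$ converge to $(u,p)$, with $\|u^k\|\le r$. Then $u\in X_{[t]}$ and $-p_t\in\mathcal N_{X_t}(u_t)$. Conditioning the corresponding continuations on $\xi_{t+1}$ gives

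$$p^k=\sum_jm_jq^{k,j}_{[t]}+p^{c,k},\qquad(x^{k,j},q^{k,j})\in\Gamma_{t+1}(h,a_j),\quad x^{k,j}_{[t]}=u^k, \tag{8}$$

where $\langle d,p^{c,k}\rangle\le\int\sigma(B,d;\cdot)\,d\mu_h$ whenever $u^k\in B$.

By Step 2 and a diagonal argument, we may assume that $(x^{k,j},q^{k,j})\to(x^j,q^j)\in\Gamma_{t+1}(h,a_j)$ for each $j$. The part of the series in (8) with $j>J$ has norm at most

$$\mathbb E_t\big[\beta^{t,r}\,\mathbf 1\{\xi_{t+1}\in\{a_j:j>J\}\}\big], \tag{9}$$

which tends to zero as $J\to\infty$. Hence $p^{c,k}\to p^c$, and (7) holds. Step 3 gives $(u,p)\in\Gamma_t(h)$.

**Step 5: limits of the sample sets.** For each rational $(B,d)$, define a stage-$(t+1)$ family $Y(B,d)$ as follows. At a node whose last draw is an atom, it is zero. At a node whose last draw is diffuse, it is the supremum defining $\sigma(B,d;\cdot)$, computed for the merged problem on that node's own subtree. No other node has the same history, so this supremum is taken over $\hat\Gamma^N_{t+1}$ at that history.

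By Step 2 and the induction hypothesis, $Y^\infty\le\sigma$ a.s. at diffuse nodes. By (4), $Y^*\le\|d\|\sup_NA^N\beta^{t,r}$ for a suitable $r$. Lemma 3(a) then gives $\mathbb E_tY^*<\infty$ under (2), and $\mathbb E_t\psi_{t-1}(Y^*)<\infty$ under (2′). Thus Lemma 4 yields

$$\limsup_N\bar A_v^NY(B,d)\le\int\sigma(B,d;\cdot)\,d\mu_{h_v}. \tag{10}$$

Lemma 4 also shows that the empirical conditional mass of each $a_j$ tends to $m_j$. Applied to each summand of $\beta^{t,r}$, it shows that the empirical version of (9) has upper limit at most (9). Fix an outcome for which these countably many statements hold at every node, and for which every atom of each $\pi_{h_v}$ is drawn by some child of $v$.

Let $(u^k,p^k)\in\hat\Gamma_t^{N^k}(h_v)$ converge to $(u,p)$, where $N^k\to\infty$. Decomposition (8) holds with empirical masses and with $\hat\Gamma_{t+1}^{N^k}$ in place of $\Gamma_{t+1}$, terms of zero mass being omitted. Moreover,

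$$\langle d,p^{c,k}\rangle\le\bar A_v^{N^k}Y(B,d)\qquad\text{if }u^k\in B.$$

By Step 2 and the induction hypothesis, along a subsequence each $(x^{k,j},q^{k,j})$ converges to a point of $\Gamma_{t+1}(h_v,a_j)$. Convergence of the masses and the tail bound give $p^{c,k}\to p^c$. Then (10) implies (7), and Step 3 gives $(u,p)\in\Gamma_t(h_v)$. □

We can now prove the main result.

**Theorem 1** *Let $(R_1),\dots,(R_{T-1})$ hold, in any of the cases (C1)–(C3).*

*(a) The set $S$ is closed, and $\operatorname{Limsup}\hat S_N\subseteq S$ a.s.*

*(b) Suppose also that $(R_0)$ holds, or that (C2) holds and $S$ is nonempty and bounded. Then $S$ is nonempty and compact. Almost surely, $\hat S_N\neq\emptyset$ whenever $\min_tN_t$ is large enough, and*

$$\mathbb D(\hat S_N,S)\to0\qquad\text{as }\min\{N_1,\dots,N_{T-1}\}\to\infty.$$

*(c) In the setting of (b), suppose that (1) has a unique solution $x^*$, up to null sets. In case (C2), suppose that $\Phi$ is strictly monotone. Then, almost surely and uniformly over all SAA solutions $\hat x^N$,*

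$$A^N_{\rm root}\big[\min\{1,\|\hat x^N-x^*(\xi)\|\}\big]\to0.$$

*Proof* (a) In cases (C1) and (C3), use Proposition 3 with $t=1$. Consider a sequence $(u^k,p^k)$ in $\Gamma_1$, or in $\hat\Gamma_1^{N^k}$ with $N^k\to\infty$. If $u^k$ is bounded, so is $p^k$, by (4) and Lemma 3. Projection on the first component gives (a).

In case (C2), attach an independent uniform label to each node. The tree problem then becomes the SAA problem of the randomized problem, which satisfies (C1). Now apply Proposition 2(a).

(b) Assume $(R_0)$. We first show that every SAA problem is solvable. Fix $N$ and intersect each $X_t$ with a ball of large radius $\rho$. The resulting finite-dimensional variational inequality has a continuous mapping and a compact convex feasible set, so it has a solution $x^\rho$ [5, Corollary 2.2.5].

For fixed $(t,r)$, the proof of (4) uses only finitely many reference policies $z$. On the finite tree, these are feasible for the truncated problem once $\rho$ is large. Applying (4) successively for $t=0,\dots,T-1$ therefore bounds $x^\rho$ independently of large $\rho$. The truncation is then inactive, and $x^\rho$ solves the SAA problem.

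Next, (4) at $t=0$ and Lemma 3 give

$$\limsup_N\ \sup_{u\in\hat S_N}\|u\|\le\frac{\mathbb E\beta^0}{\mathbb E\delta^0}\quad\text{a.s.},$$

and the same number bounds the norms of the points of $S$. Together with (a), this proves (b) under $(R_0)$.

Now assume (C2), with $S$ nonempty and contained in the interior of $B_\rho$. Replace $X_1$ by $X_1\cap B_\rho$. The new problem satisfies $(R_0)$ with $c=0$, and has the same set $S$ by Proposition 2(c). Its SAA sets $\hat S_N'$ are thus nonempty, and $\mathbb D(\hat S'_N,S)\to0$ a.s. For large $N$ they lie in the interior of $B_\rho$, so that $\hat S'_N=\hat S_N\cap B_\rho$.

After weighting each node by its probability, the tree problem is a continuous monotone variational inequality. Hence $\hat S_N$ is convex. It meets the interior of $B_\rho$ but not its boundary, so $\hat S_N=\hat S'_N$.

(c) In case (C2), first pass to the randomized problem, whose only solution is $x^*$ by Proposition 2(b). We may thus assume (C1) or (C3). Add an unconstrained scalar first-stage variable $\tau$, with mapping component

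$$\tau-\min\{1,\|x-x^*(\xi)\|\}.$$

Conditions $(R_1),\dots,(R_{T-1})$ persist after constants are added to the functions $\beta$. The only first-stage solution of the new problem is $(x_1^*,0)$. In an SAA solution, $\tau\in[0,1]$ equals the average in (c), and the other first-stage components are eventually bounded by (b). Part (a) for the new problem gives $\tau\to0$. □

We next recover [9, Theorem 4] as a joint limit in $N_1,N_2$. The hypotheses below are among those used there. The last one comes from condition (iii) of [9, Proposition 3], on which the proof in [9] relies. Differentiability is not needed.

**Corollary 1** *Let $T=3$ and $X_t=\mathbb R_+^n$. Let*

$$\Phi=\big(\Phi_1(x_1,x_2,\xi_2),\ \Phi_2(x_1,x_2,x_3,\xi_3),\ \Phi_3(x_2,x_3,\xi_3)\big)$$

*be strongly monotone with modulus $\eta(\xi)>0$, and let its components have Lipschitz moduli $L_1(\xi_2),L_2(\xi_3),L_3(\xi_3)$. Let $\hat x_3(x_2,\xi)$ be the third-stage solution. Suppose that:*

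*(i) the first two components of a solution $x^*$ of (1), and of the solutions $\hat x^N$ of the tree problems, lie in fixed compact convex sets $K_1,K_2\subseteq\mathbb R^n_+$;*

*(ii) $\mathbb E_2\|\Phi_2(a,\hat x_3(a_2,\xi),\xi_3)\|<\infty$ a.s. for each $a\in K_1\times K_2$;*

*(iii) $\mathbb EL_1<\infty$, and $\mathbb E_2[L_2+L_2L_3/\eta]<\infty$ a.s.*

*Then $\hat x_1^N\to x_1^*$ a.s. as $\min\{N_1,N_2\}\to\infty$.*

*Proof* Replace $X_1,X_2$ by $K_1,K_2$. The given solutions remain solutions. Conditions $(R_0)$ and $(R_1)$ hold with $c=0$. For the latter, take $\beta=\|\Phi_1(x_1^*,x_2^*,\xi_2)\|+C(1+L_1)$, which is an integrable function of $\xi_2$.

For $(R_2)$, let $U$ be the unit ball about $a$, and put $z_3=\hat x_3(a_2,\xi)$ and $\varrho=\|x_3-z_3\|$. Then

$$\langle\Phi_3(x),x_3-z_3\rangle\ge\eta\varrho^2-L_3\varrho,\qquad\|\Phi_{[2]}(x)\|\le\|\Phi_{[2]}(a,z_3)\|+L_1+L_2(1+\varrho).$$

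Hence (3) holds with $c=L_2/L_3$, $\delta=\min\{1,L_2\}/(1+\|z_3\|)$ and

$$\beta=\|\Phi_{[2]}(a,z_3)\|+L_1+2L_2+\frac{9L_2L_3}{4\eta}\in\mathcal B_2.$$

Apply Theorem 1(b) in case (C2). By Proposition 2(b), $S=\{x_1^*\}$. □

The criterion (7) also yields bounds on error probabilities.

**Theorem 2** *Let $(R_0),\dots,(R_{T-1})$ hold, in case (C1) or (C2). For every $\varepsilon>0$ there is an integer $m$ such that*

$$P(N_1):=\mathbb P\big\{\mathbb D(\hat S_N,S)>\varepsilon\text{ for some }N_2,\dots,N_{T-1}\ge m\big\}$$

*has the following properties.*

*(a) If each $\beta$ in $(R_0)$ and $(R_1)$ satisfies $\mathbb Ee^{\lambda\beta}<\infty$ for some $\lambda>0$, then $P(N_1)\le Ce^{-\gamma N_1}$ with constants $C,\gamma>0$ independent of $N_1$.*

*(b) If each such $\beta$ satisfies $\mathbb E\beta^\kappa<\infty$ for a fixed $\kappa>1$, then $P(N_1)=o(N_1^{1-\kappa})$.*

*Proof* By Proposition 2(a), we may assume (C1). Put

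$$r=\left\lceil2(\mathbb E\beta^0+1)/\mathbb E\delta^0\right\rceil,\qquad r'=\mathbb E\beta^{1,r}+1.$$

The compact set

$$K=\{(u,p):u\in X_1,\ \|u\|\le r,\ \|p\|\le r',\ -p\in\mathcal N_{X_1}(u),\ \operatorname{dist}(u,S)\ge\varepsilon\}$$

is disjoint from $\Gamma_1$. There are no atoms, so by Step 3 of Proposition 3, (7) with $p^c=p$ fails at each point of $K$. Consequently $K$ is covered by finitely many open sets

$$\{(u,p):u\in\operatorname{int}B,\ \langle d,p\rangle>\theta\},\qquad\theta>\mathbb E\sigma(B,d;\xi_2),$$

with $(B,d)$ rational.

Form a finite list of pairs $(Y,\theta)$, each consisting of a stage-2 family and a threshold. The list contains the pairs $(Y(B,d),\theta)$ from this cover, and also

$$(A^N\beta^0,\ \mathbb E\beta^0+1),\qquad(-A^N\delta^0,\ -\tfrac12\mathbb E\delta^0),\qquad(A^N\beta^{1,r},\ r').$$

By Step 5 and Lemma 3, each pair satisfies $\mathbb EY^\infty<\theta$.

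Suppose $A^N_{\rm root}Y\le\theta$ for all the pairs. By (4), every $(u,p)\in\hat\Gamma_1^N$ has $\|u\|\le r$ and $\|p\|\le r'$. It lies in none of the covering sets, and hence not in $K$. Thus $\mathbb D(\hat S_N,S)\le\varepsilon$.

The listed families do not depend on $N_1$. Choose $m$ so that the variable $Z_m$ of (6) has mean less than $\theta$ for every pair. Then

$$P(N_1)\le\sum_{(Y,\theta)}\mathbb P\Big\{\frac1{N_1}\sum_{i=1}^{N_1}Z_{m,i}>\theta\Big\},$$

where the $Z_{m,i}$ are i.i.d. copies of $Z_m$.

Each $Z_m$ is bounded below. It is bounded above by a multiple of $\sup_NA^N\beta$, where $\beta$ is a finite sum of functions from $(R_0)$ and $(R_1)$. The $L^\kappa$ maximal inequality for i.i.d. averages, applied at each level, shows that this supremum is in $L^\kappa$ whenever $\beta$ is. The same inequality in $L^2$, together with $e^{\lambda A^N\beta}\le A^Ne^{\lambda\beta}$, shows that it has an exponential moment whenever $\beta$ does.

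Chernoff's bound now gives (a). For (b), use the result of [3] that an average of $n$ i.i.d. variables in $L^\kappa$ deviates from its mean by a fixed amount with probability $o(n^{1-\kappa})$. □

*Remark 1* The analysis never composes solution maps, which is the obstacle to general coupling described in [9, Remark 3]. Instead, $\Gamma_t$ records the conditional means of all of $\Phi_1,\dots,\Phi_t$. These means are the only information about later decisions that earlier stages need.

## 4 Examples

In this section every $X_t$ equals $\mathbb R_+$.

*Example 1 (the logarithmic moment).* Let $T\ge3$, $\Phi_1=x_1-\xi_T$, and $\Phi_t=x_t$ for $t\ge2$. Let $\xi_2,\dots,\xi_T$ be independent and atomless, with $\xi_T\ge0$ integrable. The mapping is strongly monotone, and $S=\{\mathbb E\xi_T\}$. For $t\ge1$, inequality (3) holds with $z=0$, $c=\delta=1$ and $\beta=C+\xi_T$. Theorem 1(b) therefore gives convergence if $\mathbb E\psi_{T-2}(\xi_T)<\infty$.

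This condition is also necessary, by the argument used for multi-indexed averages in [18]. Here $\hat x_1^N$ is the average of the i.i.d. leaf values. For fixed $m$, the number of $N$ with $\min_tN_t\ge m$ and $\prod_tN_t\le y$ has order $y\log^{T-2}y$ as $y\to\infty$. If $\mathbb E\psi_{T-2}(\xi_T)=\infty$, then for all $m,M\in\mathbb N$,

$$\sum_{\min N\ge m}\mathbb P\Big\{\xi_T>M\prod_tN_t\Big\}=\infty.$$

The leaf indexed by $N$ belongs to $\mathcal T_N$. The second Borel–Cantelli lemma thus gives $\limsup_N\hat x_1^N=\infty$ a.s.

*Example 2 (merging).* Let $T=2$, let $\xi_2$ be constant, and put $\Phi_1=x_1-x_2$ and $\Phi_2=|x_2-1|$. Since $\langle\Phi(x),x\rangle\ge\|x\|^2/4-1$, Proposition 1(b) applies. The second-stage solutions are $0$ and $1$, so $S=\{0,1\}$.

In the tree problem, each node may choose either value. Hence $\hat S_N=\{0,1/N_1,\dots,1\}$ and $\mathbb D(\hat S_N,S)\to1/2$. With atoms and without monotonicity, the unmerged problem can therefore be inconsistent.

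*Example 3 (coercivity).* Let $T=3$, let $\xi_2,\xi_3$ be independent and uniform on $(0,1)$, and put $\eta=e^{-1/\xi_3}$. The mapping

$$\Phi=(x_1+x_2-1,\ \ \eta x_2-x_1,\ \ x_3)$$

is affine with bounded coefficients, and is strongly monotone with modulus $\eta>0$. Let $\bar\eta_i$ be the average of $\eta$ below the $i$th second-stage node. Then

$$x_1^*=\frac1{1+1/\mathbb E\eta}>0,\qquad\hat x_1^N=\Big(1+\frac1{N_1}\sum_{i=1}^{N_1}\frac1{\bar\eta_i}\Big)^{-1}.$$

For every $k\ge1$ we have $\mathbb E[1/\bar\eta_i]\ge e^kk^{-N_2}$, so this expectation is infinite. For each fixed $N_2$, therefore, $\hat x_1^N\to0$ a.s. as $N_1\to\infty$, and joint convergence to $x_1^*$ fails. Strong monotonicity with a random modulus cannot by itself replace $(R_t)$.

## 5 Concluding remarks

Under continuity and stagewise coercivity with logarithmic moments, conditional sampling is strongly consistent for general multistage SNCPs in cases (C1)–(C3). Monotonicity is not needed for the limit argument itself. Its role in Theorem 1(a) is to remove the randomization that an unmerged tree creates at repeated histories.

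Two limitations remain. The conditions $(R_t)$ express a form of relatively complete recourse, so they do not cover the induced constraints that [4] allows in two stages. Also, the constants in Theorem 2 come from a compactness argument. Explicit sample sizes in terms of $\varepsilon$ would require an error bound for the true problem.
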